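# Bounded projections and a square-root law for Rademacher complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relative margin machine (RMM) restricts the function class of the SVM by bounding its projections on $n_u$ points. We ask how much this can reduce the Rademacher complexity of the ramp loss on $n$ examples, when those points are drawn independently from the data distribution and the bound is at least the margin. For every symmetric convex class, if the restricted class has complexity $\rho$, then the unrestricted class has complexity $O(\sqrt{(1+n_u/n)\rho})$. For linear classes we refine this in terms of the relative margin, and give examples with $n_u\ge n$ that attain both bounds up to constants.

## 1 Introduction

A Support Vector Machine selects a function $g(\mathbf x)=\mathbf w^\top\mathbf x$ from a class $\mathcal F$ of linear functions with bounded 2-norm. The RMM also keeps the projections of the data small. In the analysis of Shivaswamy and Jebara [12, 13], this amounts to requiring $|g(\mathbf u_j)|\le B$ on $n_u$ independent points called landmarks. The resulting class $\mathcal H_B$ can have an arbitrarily smaller Rademacher complexity than $\mathcal F$, and so it has a better generalization bound.

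A comparison of two upper bounds does not show how much is really gained. Could $\mathcal H_B$ generalize well while $\mathcal F$ overfits badly? The quantities to compare are the complexities of the two loss classes, which equal the expected uniform deviations up to constant factors and a term of order $1/\sqrt n$.

Let $\ell_\gamma$ be the ramp loss at margin $\gamma\le B$, and let the landmarks come from the data distribution. For every symmetric convex class, with no boundedness or moment assumption, we prove that

$$R(\ell_\gamma\circ\mathcal H_B)\le R(\ell_\gamma\circ\mathcal F)\le C\sqrt{\Big(1+\frac{n_u}{n}\Big)R(\ell_\gamma\circ\mathcal H_B)}.$$

Thus $O(n)$ landmarks give at most a quadratic gain. For linear classes, let $\epsilon=R(\mathcal H_B)/\gamma$, which is the expected complexity term of the RMM bound up to a constant. Then

$$R(\ell_\gamma\circ\mathcal F)\le C\Big(\epsilon+\sqrt{\epsilon\,\frac\gamma B\Big(1+\frac{n_u}{n}\Big)}\Big).$$

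Capped at one, this is the exact worst-case order whenever $n_u\ge n$ and $\epsilon\ge26B/(\gamma n_u)$. Finally, suppose that $n_u\le n$ and that $\mathcal F$ separates the data with margin $\gamma$. Then the ordinary hard-margin SVM has expected error $O(\epsilon\ln(e+1/\epsilon))$. It attains the RMM bound up to a logarithm without using any landmark.

The closest earlier results need information about the whole class. The contraction principle [6] uses the Rademacher complexity of $\mathcal F$, and the bounds of [8, 9, 1] use its fat-shattering dimension. For linear classes, Sabato, Srebro and Tishby [10] bound the ramp loss complexity by the spectrum of the data, up to logarithms of $n$. We use only the part of $\mathcal F$ that lies in a cube, and we know of no earlier bound of this kind. The passage from the cube to the whole class rests on the Borsuk–Ulam theorem (see [4] for a different use of it in learning theory). The standard facts that we need are stated in the appendices as (A1)–(A5) and (B1)–(B3).

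## 2 The function classes

The sample $S=(\mathbf x_i,y_i)_{i=1}^n$, with $y_i\in\{\pm1\}$, is drawn iid. The landmarks $\mathbf u_1,\dots,\mathbf u_{n_u}$ are iid from the distribution of $\mathbf x$ and independent of $S$. We write $N=n+n_u$ and assume that all suprema are measurable. The SVM and RMM classes of [12] are as follows.

**Definition 1**
$$\mathcal F_E:=\{\mathbf x\to\mathbf w^\top\mathbf x\mid\tfrac12\mathbf w^\top\mathbf w\le E\},$$
$$\mathcal H_{E,D}:=\{\mathbf x\to\mathbf w^\top\mathbf x\mid\tfrac12\mathbf w^\top\mathbf w+\tfrac D2(\mathbf w^\top\mathbf u_j)^2\le E\ \ \forall j\}.$$

Projections can be bounded in any class. From now on, $\mathcal F$ is a nonempty convex class of real functions with $\mathcal F=-\mathcal F$.

**Definition 2** $\mathcal H_B:=\{g\in\mathcal F\mid |g(\mathbf u_j)|\le B\ \ \forall j\}$.

**Definition 3** *The ramp loss is $\ell_\gamma(t):=\min(1,\max(0,1-t/\gamma))$, and*
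$$\ell_\gamma\circ\mathcal F:=\{(\mathbf x,y)\to\ell_\gamma(yg(\mathbf x))\mid g\in\mathcal F\}.$$

We always assume $0<\gamma\le B$, so that the constraints allow the margin to be reached. The ratio $\gamma/B$ is the relative margin. The two ways of bounding projections differ only by a constant.

**Lemma 4** *If $\mathcal F=\mathcal F_E$ and $B=\sqrt{2E/D}$, then $\frac1{\sqrt2}\mathcal H_B\subseteq\mathcal H_{E,D}\subseteq\mathcal H_B$.*

**Proof:** In $\mathcal H_B$, each of the terms $\frac12\mathbf w^\top\mathbf w$ and $\frac D2(\mathbf w^\top\mathbf u_j)^2$ is at most $E$. In $\mathcal H_{E,D}$, their sum is at most $E$. ■

## 3 Rademacher complexity

We first prove deterministic statements about a convex set and its intersection with a cube. We then average over the data and show that the result is tight.

### 3.1 Preliminaries

The letters $C,c$ denote positive universal constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\chi$ for the map that clips each coordinate to $[-1,1]$. An $a$-net of $T$ is a set that has a point within distance $a$ of every point of $T$.

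**Definition 5** *For $T\subseteq\mathbb R^m$, let*
$$b(T):=\mathbf E\sup_{t\in T}\sigma^\top t,\qquad\omega(T):=\mathbf E\sup_{t\in T}z^\top t,$$
*where $\sigma$ is uniform on $\{\pm1\}^m$ and $z$ is standard Gaussian. The empirical Rademacher complexity $\hat R$ of a class is $\frac2n b(T)$, where $T$ is the set of its vectors of values on $S$. Its Rademacher complexity $R$ is the expectation of $\hat R$ over $S$ and the landmarks.*

For symmetric classes, $\hat R$ agrees with the version with absolute values used in [12].

Let $K\subseteq\mathbb R^N$ be nonempty, symmetric and convex. It will be the set of values of $\mathcal F/B$ on the examples and the landmarks. Let $P_I$ be the projection onto the coordinates in $I$, and let $P=P_{[n]}$, where $[n]=\{1,\dots,n\}$. Define

$$K_0:=K\cap[-1,1]^N,\qquad k:=b(K_0),\qquad\beta:=b(PK_0).$$

By (A1), $b(P_IK_0)\le\beta\le k$ for all $I\subseteq[n]$.

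### 3.2 From the constrained class to the whole class

Throughout this subsection, $K$ is compact and not contained in $[-1,1]^N$. Then $K_0$ contains a vector $f$ with $\|f\|_\infty=1$, so $k\ge\mathbf E|\sigma^\top f|\ge1$.

The first lemma says that all $N$ constraints can be enforced by $O(k)$ equations.

**Lemma 6** *There is a continuous odd map $\Psi:K\to\mathbb R^\nu$, with $\nu\le Ck$, whose zeros all lie in $K_0$.*

**Proof:** By (A2), $K_0$ has an $a$-net $A$ with $a=C\sqrt k$ and $\ln|A|\le Ck$. We may assume that $A=-A$ and $0\in A$. By (B2), some matrix $\mathbf J$ with at most $Ck$ rows preserves all distances in $A$ within a factor of two. Define

$$\Psi_1(f):=\sum_{p\in A}(2a-\|f-p\|)_+\,\mathbf Jp.$$

Suppose that $f\in K_0$ and $\|f\|\ge13a$. Choose $q\in A$ with $\|f-q\|\le a$. Then $q$ has positive weight in the sum, and $\|\mathbf Jq\|\ge6a$. Every $p$ of positive weight has $\|p-q\|<3a$, and hence $\|\mathbf Jp-\mathbf Jq\|<6a$. Therefore $\Psi_1(f)\ne0$.

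Next, let $\tau(f)_i=\mathrm{sign}(f_i)(|f_i|-\frac12)_+$. Let $\mathbf V$ be a Vandermonde matrix with $N$ distinct nodes and $s=\lceil676a^2\rceil$ rows, so that any $s$ or fewer columns are linearly independent. Put $\Psi_2(f):=\mathbf V\tau(f)$. If $\|f\|_\infty=1$ and $\|f\|<13a$, then $\tau(f)$ is nonzero and has at most $s$ nonzero entries. Therefore $\Psi_2(f)\neq0$.

The map $\Psi_0=(\Psi_1,\Psi_2)$ is continuous and odd, and it does not vanish at any $f\in K$ with $\|f\|_\infty=1$. The required map is

$$\Psi(f):=(\|f\|_\infty-1)_+\,\Psi_0\Big(\frac f{\max(1,\|f\|_\infty)}\Big).\qquad■$$

Imposing $k$ linear equations on a symmetric convex set of radius $r$ costs about $r\sqrt k$ in Gaussian width. The nonlinear equations of Lemma 6 cost no more.

**Theorem 7** *For all $I\subseteq[n]$ and $r>0$,*
$$b(P_IK\cap r\mathbb B)\le2\beta+Cr\sqrt k,\tag{1}$$
$$\omega(P_IK\cap r\mathbb B)\le\omega(P_IK_0)+Cr\sqrt k.\tag{2}$$

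**Proof:** Let $\pi:\mathbb R^I\to\mathbb R^I$ be either $\chi$ or the identity, and let $K'=\{f\in K\mid\|P_If\|\le r\}$. The function

$$\Delta(z):=\max_{f\in K'}\pi(z)^\top P_If-\max_{f\in K'\cap K_0}\pi(z)^\top P_If$$

is nonnegative and $2r$-Lipschitz. We claim that every $|I|\times(\nu+1)$ matrix $\mathbf G$ satisfies

$$\min_{\|\theta\|=1}\Delta(\mathbf G\theta)=0.\tag{3}$$

For $\mu>0$, let $f_\mu(z)$ be the unique maximizer of $\pi(z)^\top P_If-\mu\|f\|^2$ on $K'$. It is continuous and odd in $z$. By (B3), there is a unit vector $\theta$ with $\Psi(f_\mu(\mathbf G\theta))=0$. Then $f_\mu(\mathbf G\theta)\in K_0$, so $\Delta(\mathbf G\theta)\le\mu\max_{f\in K}\|f\|^2$. Letting $\mu\to0$ proves (3).

Now give $\mathbf G$ independent standard Gaussian entries. We control the increments of $\Delta(\mathbf G\theta)$ by an argument of Schechtman [11]. For unit vectors $\theta,\theta'$, the vectors $p=\mathbf G(\theta+\theta')/2$ and $q=\mathbf G(\theta-\theta')/2$ are independent. Given $p$, the difference $\Delta(p+q)-\Delta(p-q)$ is an odd $4r$-Lipschitz function of $q$. By (A5),

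$$\mathbf E\,e^{\lambda(\Delta(\mathbf G\theta)-\Delta(\mathbf G\theta'))}\le e^{2\lambda^2r^2\|\theta-\theta'\|^2}\qquad\forall\lambda\in\mathbb R.$$

For $u\le1$, the unit sphere has a $u$-net of at most $(3/u)^{\nu+1}$ points. Fixing a unit vector $\theta_0$ and using (3) and (A4), we get

$$\mathbf E\Delta(z)=\mathbf E\max_{\|\theta\|=1}\big(\Delta(\mathbf G\theta_0)-\Delta(\mathbf G\theta)\big)\le Cr\sqrt k.$$

When $\pi$ is the identity, this gives (2). When $\pi=\chi$, it gives (1) by (A1), since $|\chi(z_i)|\le1$ and $\mathbf E|\chi(z_i)|\ge\frac12$. ■

The left sides of (1) and (2) involve no constraint on the coordinates outside $I$. This lets us bound shattered sets, which are defined in (B1).

**Corollary 8** *If $K$ 1-shatters $I\subseteq[n]$, then $|I|\le Ck$.*

**Proof:** For $\sigma\in\{\pm1\}^I$, take half the difference of the witnesses for $\sigma$ and $-\sigma$. This is an $f\in K$ with $\sigma_if_i\ge1$ on $I$. The support function of $P_IK$ therefore dominates the 1-norm, so $P_IK\supseteq[-1,1]^I$. With $r=\sqrt{|I|}$, (1) gives $|I|\le2k+C\sqrt{k|I|}$. ■

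We can now cut the whole of $K$ into a limited number of pieces, each of which has small complexity after clipping.

**Theorem 9** *Let $I\subseteq[n]$ with $m:=|I|\ge k$, and let $v>0$ satisfy $\beta\le v\le k$. Then $K$ has a partition into at most $\exp(Ck\ln(em/v))$ cells $Q$ such that*
$$\mathrm{diam}\,\chi(P_IQ)\le v/\sqrt k,\qquad b(\chi(P_IQ))\le Cv.$$

**Proof:** We first locate the large coordinates. Put $t=\frac14\sqrt{k/m}$ and $M=\max(4,1/(ct))$, with $c$ from (B1). Then $M\le C\sqrt{m/k}$. Let $\bar f$ be $P_If$ with its coordinates clipped to $[-M,M]$. Any set that is $ctM$-shattered by the vectors $\bar f$ is 1-shattered by $K$. By Corollary 8 and (B1), these vectors have a net of radius $tM\sqrt m=M\sqrt k/4$ with at most $(2/t)^{Ck}$ points.

Assign to each $f$ a net point $p$ within this distance of $\bar f$. At most $k$ coordinates have $|\bar f_i-p_i|>M/4$. Record these coordinates and, for each of them, whether $f_i>1$, $f_i<-1$ or $|f_i|\le1$. There are at most $(3em/k)^k$ possible records. Group the vectors of $K$ by net point and record, which gives at most $\exp(Ck\ln(em/k))$ groups.

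Fix a group and an unrecorded coordinate $i$. If $|p_i|\ge M/2$, then $\chi(f_i)=\mathrm{sign}(p_i)$ throughout the group. Otherwise $|f_i|<M$ throughout the group. Including the recorded coordinates, we obtain $J\subseteq I$ such that, on the group, $\chi(f_i)$ is constant for $i\in I\setminus J$ and $\|P_Jf\|\le M\sqrt m$. If $J$ is empty, the group is a cell.

Otherwise we subdivide it. Let $a=\sqrt{2\ln(em/v)}$. Clipping each Gaussian variable at $\pm a$ and using (A1) and $\mathbf E(|z_i|-a)_+\le e^{-a^2/2}$ gives

$$\omega(P_JK_0)\le a\beta+me^{-a^2/2}\le2av.$$

For $p\in P_JK$ and $\rho>0$, symmetry and convexity give

$$P_JK\cap(p+\rho\mathbb B)\subseteq p+2\big(P_JK\cap\tfrac\rho2\mathbb B\big).\tag{4}$$

By (2), the set on the left has Gaussian width at most $4av+C\rho\sqrt k$. By (A2), it is covered by at most $\exp(Ck+Ca^2v^2/\rho^2)$ balls of radius $\rho/2$ centered in $P_JK$.

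Let $r=v/\sqrt k$. Start with $p=0$ and $\rho=M\sqrt m$, and repeat this covering step until the radius is at most $r/2$. Since $M\sqrt m/r\le Cm/v$, there are at most $C\ln(em/v)$ steps. The terms $a^2v^2/\rho^2$ form a geometric progression with sum at most $Ca^2k$. The group therefore splits into at most $\exp(Ck\ln(em/v))$ cells $Q$ with $\mathrm{diam}\,P_JQ\le r$.

This proves the diameter bound. Finally, (A1), (4) and (1) give

$$b(\chi(P_IQ))\le b(P_JQ)\le4\beta+Cr\sqrt k\le Cv.\qquad■$$

### 3.3 Empirical Rademacher complexity of the loss classes

Now let $K$ be any nonempty symmetric convex set, and let $L\ge1$. Let $\phi_1,\dots,\phi_n:\mathbb R\to[0,1]$ be $L$-Lipschitz functions that are constant on $(-\infty,-1]$ and on $[1,\infty)$. Write $\phi$ for their coordinatewise action, so that $\phi=\phi\circ\chi$, and put $T=\phi(PK)$.

In proving the next three theorems we may use the assumptions of Section 3.2. Indeed, each left side is an average of finitely many suprema, and each right side increases with $\beta$ and $k$. A noncompact $K$ can therefore be replaced by the symmetric convex hulls of its finite subsets. If $K\subseteq[-1,1]^N$, then (A1) gives $b(T)\le L\beta$, which implies all three statements. They are also trivial when $k\ge n$, so we assume $1\le k<n$.

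**Theorem 10** $b(T)\le C\big(L\beta+\sqrt{nk\ln(eL)}\big)$.

**Proof:** Suppose first that $n\le kL^2$. Apply Theorem 9 with $I=[n]$ and $v=\max(\beta,\sqrt{nk}/L)\le k$. Then $n/v\le L^2$, and every cell has $b(\phi(PQ))\le CLv$. Since $T\subseteq\sqrt n\,\mathbb B$, the result follows from (A3).

Suppose now that $n>kL^2$. Apply Theorem 9 with $I=[n]$ and $v=k$, and form a set $A$ by choosing one point from each $\chi(PQ)$. Every $\phi(PQ)$ has diameter at most $L\sqrt k$. Centering these sets at the images of the chosen points and using (A3),

$$b(T)\le b(\phi(A))+CLk\sqrt{\ln(en/k)}\le b(\phi(A))+C\sqrt{nk\ln(eL)}.$$

The last step holds because $x\ln(e/x)$ increases on $(0,1]$ and $k/n<L^{-2}$.

To bound $b(\phi(A))$ we sample coordinates, as in [8]. Let $0<s\le1$, and let $A'\subseteq A$ have pairwise distances at least $s\sqrt n$. Put $h=\ln|A'|$ and $m=\lceil64(h+k)/s^4\rceil$. We claim that

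$$h\le Ck\ln(em/k).\tag{5}$$

If $m\ge n$, this follows from the size of $A$. Otherwise, choose a uniformly random $m$-subset $I$ of $[n]$. For a pair of points of $A'$, the squared coordinate differences lie in $[0,4]$ and have mean at least $s^2$. By (A5), their mean on $I$ is at most $s^2/2$ with probability at most $e^{-ms^4/32}<e^{-2h}$. Hence, for some $I$, all pairs have squared distance on $I$ greater than $ms^2/2>k$. The points of $A'$ then come from distinct cells of Theorem 9 for this $I$ and $v=k$. This proves (5).

Substituting $m$ in (5) gives $h/k\le C\ln(C(1+h/k)/s^4)$, so $h\le Ck\ln(e/s)$. For $u\le1$, the set $\phi(A)$ thus has a $u\sqrt n$-net with at most $\exp(Ck\ln(eL/u))$ points. By (A4), $b(\phi(A))\le C\sqrt{nk\ln(eL)}$. ■

For linear classes and monotone losses, the logarithm can be removed. The proof uses the two-stage covering of [10], with generic chaining in place of the entropy integral.

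**Theorem 11** *If $K$ is a linear image of a Euclidean ball and every $\phi_i$ is monotone, then* $b(T)\le C\big(L\beta+\sqrt{nk}\big)$.

**Proof:** If $\beta=0$, then $PK=\{0\}$ and there is nothing to prove. Otherwise, let $s_j$ be the semiaxes of the ellipsoid $PK$, and let $r=\beta/\sqrt k$. The set $PK\cap r\mathbb B$ contains an ellipsoid with semiaxes $\min(s_j,r)$. By (A1) and (1),

$$\sum_j\min(s_j^2,r^2)\le C\beta^2.$$

At most $Ck$ semiaxes exceed $r$, and the squares of the others sum to at most $C\beta^2$. Thus $PK\subseteq V+W$, where $V$ is a subspace of dimension at most $Ck$ and $\omega(W)\le C\beta$. By (A4), there is an admissible sequence $(A_j)$ with

$$\sum_{j\ge0}2^{j/2}\mathrm{dist}(f,A_j)\le C\beta\qquad\forall f\in W.$$

Fix $p\in\mathbb R^n$, and suppose that $\phi(p+V)$ shatters $I$ at some positive scale. By monotonicity, the differences of witnesses for opposite sign patterns show that $P_IV$ meets every open orthant. Hence $P_IV=\mathbb R^I$ and $|I|\le Ck$. By (B1), $\phi(p+V)$ has a net with at most $2^{2^j}$ points and radius

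$$r_j=2\sqrt n\,2^{-2^j/(Ck)}.$$

(One point suffices when $r_j\ge\sqrt n$.)

Let $A'_{j+1}$ be the union of these nets over $p\in A_j$, and let $A'_0=\{0\}$. This sequence is admissible. For $f\in W$ and $f'\in V$,

$$\mathrm{dist}(\phi(f+f'),A'_{j+1})\le L\,\mathrm{dist}(f,A_j)+r_j.$$

Since $\sqrt n+\sum_j2^{j/2}r_j\le C\sqrt{nk}$, the result follows from (A4). ■

The last bound of this subsection will be used for classifiers with small training loss.

**Theorem 12**
$$\mathbf E\sup_{t\in T}\sum_{i=1}^n(3\sigma_i-1)t_i\le Ch,\qquad\text{where }h:=L\beta+k\ln(e+nL/k).$$

**Proof:** Apply Theorem 9 with $I=[n]$ and $v=\max(\beta,k/L)$. There are at most $e^{Ch}$ cells, each with $b(\phi(PQ))\le Ch$. Split each $\phi(PQ)$ further by (A2). This writes $T$ as a union of at most $e^{Ch}$ sets $T_j$ with $b(T_j)\le Ch$ and diameter at most $C\sqrt h$.

Choose $p_j\in T_j$. For $t\in T_j$ we have $\sum_it_i\ge\|t\|^2\ge\frac12\|p_j\|^2-Ch$, so

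$$\sum_i(3\sigma_i-1)t_i\le3\sigma^\top(t-p_j)+Y_j+Ch,\qquad Y_j:=3\sigma^\top p_j-\tfrac12\|p_j\|^2.$$

By (A3), the supremum of the first term over $j$ and $t$ has expectation at most $Ch$. Also $\mathbf Ee^{Y_j/9}\le1$, so $\mathbf E\max_jY_j\le Ch$. ■

### 3.4 Relation between the actual Rademacher complexities

We now specialize to

$$K=\Big\{\tfrac1B\big(g(\mathbf x_1),\dots,g(\mathbf x_n),g(\mathbf u_1),\dots,g(\mathbf u_{n_u})\big)\ \Big|\ g\in\mathcal F\Big\},\qquad\phi_i(t)=\ell_\gamma(y_iBt).\tag{6}$$

The $\phi_i$ are monotone and satisfy the assumptions of Section 3.3 with $L=B/\gamma$. Moreover, $\hat R(\ell_\gamma\circ\mathcal F)=\frac2nb(T)$. Define

$$\epsilon:=\frac{R(\mathcal H_B)}\gamma,\qquad\eta:=\epsilon\,\frac\gamma B\Big(1+\frac{n_u}n\Big).$$

**Lemma 13** $\ \mathbf Ek\le\frac Nn\mathbf E\beta$ *and* $L\,\mathbf E\beta\le n\epsilon/2$. *In particular,* $\mathbf Ek\le n\eta/2$.

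**Proof:** For a uniformly random $n$-subset $I$ of $[N]$, we have $\sigma^\top f=\frac Nn\mathbf E_I\sum_{i\in I}\sigma_if_i$. Hence $k\le\frac Nn\mathbf E_I\,b(P_IK_0)$. The $N$ points are exchangeable, so every $b(P_IK_0)$ has expectation $\mathbf E\beta$. For the second claim, every vector in $K_0$ comes from a function in $\mathcal H_B$, so $\beta\le\frac n{2B}\hat R(\mathcal H_B)$. ■

**Theorem 14** *For every symmetric convex class and $0<\gamma\le B$,*
$$R(\ell_\gamma\circ\mathcal F)\le C\big(\epsilon+\sqrt{\eta\ln(eB/\gamma)}\big).$$
*For $\mathcal F=\mathcal F_E$, the bound improves to $C(\epsilon+\sqrt\eta)$.*

**Proof:** Take expectations in Theorems 10 and 11, and apply Jensen's inequality and Lemma 13. ■

By Lemma 4, the linear case also holds with $\mathcal H_{E,D}$ in place of $\mathcal H_B$, where $B=\sqrt{2E/D}$. Next we compare the two loss classes directly.

**Corollary 15** *For every symmetric convex class and $0<\gamma\le B$,*
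$$R(\ell_\gamma\circ\mathcal H_B)\le R(\ell_\gamma\circ\mathcal F)\le C\sqrt{\Big(1+\frac{n_u}n\Big)R(\ell_\gamma\circ\mathcal H_B)}.$$
*The same holds for $\mathcal F_E$ and $\mathcal H_{E,D}$ if $\gamma\le\sqrt{2E/D}$.*

**Proof:** The first inequality follows from inclusion. For the second, use (6) with $\gamma$ in place of $B$, so that $L=1$. Since $\beta\le\min(n,k)$, Theorem 10 gives $b(T)\le C\sqrt{nk}$. By Lemma 13,

$$R(\ell_\gamma\circ\mathcal F)\le C\sqrt{\frac Nn\cdot\frac{\mathbf E\beta}n}.$$

For $|t|\le1$ we have $y_it=\phi_i(-t)-\phi_i(t)$. As $K_0$ is symmetric and $\mathcal H_\gamma\subseteq\mathcal H_B$, it follows that

$$\beta\le2b(\phi(PK_0))\le n\hat R(\ell_\gamma\circ\mathcal H_B).$$

For $\mathcal H_{E,D}$, apply this last step to $K_0/\sqrt2$ and use Lemma 4. ■

The class $\mathcal G_{E,D}$ that [12] associates with the $\boldsymbol\Sigma$-SVM lies between $\mathcal H_{E,D}$ and $\mathcal F_E$, so its gain is limited in the same way.

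Convexity cannot be dropped. On a nonatomic distribution, take the zero function together with all functions with values $\pm2B$. One landmark reduces this class to $\{0\}$, while its loss class has complexity one.

### 3.5 Tightness

The quadratic gain does occur. In the example below, a few landmarks of large norm shrink directions along which the remaining data could be overfitted.

**Theorem 16** *Let $n_u\ge n$, $0<\gamma\le B$ and $\mathcal F=\mathcal F_E$.*

*(i) For each integer $1\le d\le n$, there are $E$ and a distribution on $\mathbb R^d\times\{\pm1\}$ with*
$$R(\mathcal H_B)\le\frac{26Bd}{n_u},\qquad R(\ell_\gamma\circ\mathcal F_E)\ge\frac12\sqrt{\frac dn}.$$

*(ii) Let $\epsilon_0\ge26B/(\gamma n_u)$. The supremum of $R(\ell_\gamma\circ\mathcal F_E)$, over all dimensions, values of $E$ and distributions with $\epsilon\le\epsilon_0$, is within universal constant factors of*
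$$\min\Big(1,\ \epsilon_0+\sqrt{\epsilon_0\,\frac\gamma B\,\frac{n_u}n}\Big).$$

**Proof:** (i) Let $\sqrt{2E}=\gamma\sqrt d$ and $q=d/n_u$. Draw $J\in[d]$, $U\in[0,1]$ and $y\in\{\pm1\}$ uniformly and independently. Put $\mathbf x=\rho\,\mathbf e_J$, where $\rho=\max(U,q)^{-2}\ge1$. Direct integration gives $\mathbf E\rho\le2/q$ and $\mathbf E\rho^2\le2/q^3$.

For $s\in\{\pm1\}^d$, the classifier $\mathbf w=\gamma s$ has ramp loss $(1-ys_J)/2$. Hence $R(\ell_\gamma\circ\mathcal F_E)\ge\frac dn\mathbf E|Z|$, where $Z=\sum_{i:J_i=1}\sigma_i$. Since $\mathbf EZ^2=n/d$ and $\mathbf EZ^4\le4(n/d)^2$, Hölder's inequality gives $\mathbf E|Z|\ge\frac12\sqrt{n/d}$. This proves the lower bound.

For the upper bound, let $Z_j=\sum_{i:J_i=j}\sigma_i\rho_i$, so that

$$\tfrac n2R(\mathcal H_B)=\mathbf E\sup_{\mathbf w\in\mathcal H_B}\sum_jw_jZ_j.$$

The $Z_j$ are independent of the landmarks, with $\mathbf E|Z_j|\le2n/(dq)$ and $\mathbf EZ_j^2\le2n/(dq^3)$.

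Let $U_j^*$ be the smallest value of $U$ among the landmarks in direction $j$, with $U_j^*=1$ if there are none. Then $\Pr[U_j^*>t]\le e^{-t/q}$, so $\mathbf E\max(U_j^*,q)^2\le3q^2$. In a direction with a landmark, $|w_j|\le B\max(U_j^*,q)^2$. These directions contribute at most $6Bnq$.

A direction has no landmark with probability at most $e^{-1/q}$. By the Cauchy–Schwarz and Jensen inequalities, such directions contribute at most

$$\gamma\sqrt d\,\sqrt{2nq^{-3}e^{-1/q}}\le\gamma nq\sqrt{2q^{-5}e^{-1/q}}\le7Bnq.$$

Adding the two contributions proves (i).

(ii) The upper bound follows from Theorem 14 and $R(\ell_\gamma\circ\mathcal F_E)\le1$. For the square-root term of the lower bound, use (i) with $d=\min(n,\lfloor\epsilon_0\gamma n_u/(26B)\rfloor)$.

For the term $\epsilon_0$, take $d=n$, $\rho=1$ and $\sqrt{2E}=a\gamma\sqrt n$, with $a=\min(1,\epsilon_0/2)$. Then $R(\mathcal H_B)\le R(\mathcal F_E)\le2a\gamma$, so $\epsilon\le\epsilon_0$. The classifiers $\mathbf w=a\gamma s$ have loss $1-a(1+ys_J)/2$, and the calculation in (i) gives $R(\ell_\gamma\circ\mathcal F_E)\ge a/2$. ■

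With $B=\gamma$, part (i) and (A1) give $R(\ell_\gamma\circ\mathcal H_B)\le26d/n_u$. Corollary 15 is therefore also tight for $n_u\ge n$.

## 4 Generalization bounds

We now bound the error of classifiers that need not satisfy any constraint on their projections. The landmarks enter only through the numbers $\epsilon$ and $\eta$, and the learner does not have to see them. Write

$$\mathrm{err}(g):=\Pr[yg(\mathbf x)\le0],\qquad\hat L_\gamma(g):=\frac1n\sum_{i=1}^n\ell_\gamma(y_ig(\mathbf x_i)).$$

The quantity $\hat L_\gamma(g)$ is at most the average of the slack variables $\max(0,1-y_ig(\mathbf x_i)/\gamma)$.

**Theorem 17** *Let $\mathcal F$ be symmetric and convex, and fix $0<\gamma\le B$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $g\in\mathcal F$ satisfies*
$$\mathrm{err}(g)\le\hat L_\gamma(g)+C\big(\epsilon+\sqrt{\eta\ln(eB/\gamma)}\big)+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$
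*For $\mathcal F=\mathcal F_E$, the factor $\ln(eB/\gamma)$ can be omitted.*

**Proof:** The ramp loss dominates the classification error and lies in $[0,1]$. Symmetrization and McDiarmid's inequality [2] give the bound with $R(\ell_\gamma\circ\mathcal F)$ as the middle term. Now apply Theorem 14. ■

When the training loss is small, the square root disappears.

**Theorem 18** *Let $\mathcal F$ be symmetric and convex, and let $0<\gamma\le B$. Then*
$$\mathbf E\sup_{g\in\mathcal F}\big(\mathrm{err}(g)-2\hat L_\gamma(g)\big)\le C\Big(\epsilon+\eta\ln\Big(e+\frac B{\gamma\eta}\Big)\Big).$$
*If $n_u\le n$, the right side is at most $C\epsilon\big(1+\frac\gamma B\ln(e+1/\epsilon)\big)$.*

**Proof:** Let $t_i$ and $t_i'$ be the ramp losses of $g$ on $S$ and on an independent copy of $S$. By Jensen's inequality, the left side is at most

$$\frac1n\mathbf E\sup_g\sum_i\Big(\tfrac32(t_i'-t_i)-\tfrac12(t_i'+t_i)\Big).$$

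Swapping the two examples of each pair at random multiplies $t_i'-t_i$ by $\sigma_i$. Splitting the supremum between the two samples then gives the bound $\frac1n\mathbf E\sup_g\sum_i(3\sigma_i-1)t_i$. The first claim follows from Theorem 12 and Lemma 13, because $x\ln(e+L/x)$ is concave and increasing.

If $n_u\le n$, then $\eta\le2\epsilon/L$. The second claim follows from $\ln(e+L^2/\epsilon)\le2\ln L+\ln(e+1/\epsilon)$. ■

For example, suppose that $n_u\le n$ and that, almost surely, some function in $\mathcal F_E$ separates the sample with margin $\gamma$. The hard-margin SVM returns the separator of least norm, which lies in $\mathcal F_E$ and has $\hat L_\gamma=0$. Its expected error is therefore at most $C\epsilon\big(1+\frac\gamma B\ln(e+1/\epsilon)\big)$.

For linear classes with $n_u=n$, these results show where bounding the projections can matter. If the RMM complexity term $\epsilon$ is at least the relative margin $\gamma/B$, the whole SVM class obeys a bound of the same order. On separable data, the SVM obeys it up to a logarithm. On noisy data with $\epsilon<\gamma/B$, the constraint can reduce the complexity from order $\sqrt{\epsilon\gamma/B}$ to order $\epsilon$, and the unconstrained complexity is never of larger order.

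Outside the separable case, these statements compare function classes, and they do not compare the outputs of the two soft-margin algorithms. We also leave open whether the logarithm in Theorem 14 is needed for general convex classes, and whether the one in Theorem 18 is optimal.

## A Properties of Rademacher and Gaussian averages

**(A1) Comparison** [6]. If $\phi$ acts on each coordinate by an $L$-Lipschitz function, then $b(\phi(T))\le Lb(T)$. If $\xi$ has iid symmetric coordinates with $|\xi_i|\le a$, then
$$\mathbf E|\xi_1|\,b(T)\le\mathbf E\sup_{t\in T}\xi^\top t\le a\,b(T).$$
For an ellipsoid with semiaxes $s_j$, both $b$ and $\omega$ lie between $c(\sum_js_j^2)^{1/2}$ and $(\sum_js_j^2)^{1/2}$.

**(A2) Sudakov minoration** [6, 14]. If $T$ contains $M$ points at pairwise distances at least $a$, then $\omega(T)\ge ca\sqrt{\ln M}$. If also $T\subseteq[-1,1]^m$, then $b(T)\ge c\min(a\sqrt{\ln M},a^2)$. Taking $a^2=2h/c$ shows that a set $T\subseteq[-1,1]^m$ with $b(T)\le h$ has a $C\sqrt h$-net of at most $e^{Ch}$ points.

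**(A3) Unions** [3]. If $T_1,\dots,T_M\subseteq r\mathbb B$, the sub-Gaussian concentration of Rademacher suprema gives
$$b\Big(\bigcup_jT_j\Big)\le\max_jb(T_j)+Cr\sqrt{\ln M}.$$

**(A4) Chaining** [14]. Let $\mathcal N(T,u)$ be the least size of a $u$-net of $T$. If a separable process satisfies $\mathbf Ee^{\lambda(X_s-X_t)}\le e^{\lambda^2\|s-t\|^2/2}$ for all $\lambda,s,t$, then
$$\mathbf E\sup_{t\in T}(X_t-X_{t_0})\le C\int_0^\infty\sqrt{\ln\mathcal N(T,u)}\,du.$$
Call a sequence of sets $A_j\subseteq\mathbb R^m$ admissible if $|A_0|=1$ and $|A_j|\le2^{2^j}$. The quantity $\sup_{t\in T}\sum_{j\ge0}2^{j/2}\mathrm{dist}(t,A_j)$ is at least $c\,b(T)$ for every admissible sequence, and at most $C\omega(T)$ for some admissible sequence.

**(A5) Concentration** [3, 5]. If $F$ is $L$-Lipschitz and $z$ is standard Gaussian, then $\mathbf Ee^{\lambda(F(z)-\mathbf EF(z))}\le e^{\lambda^2L^2/2}$. The mean of $m$ values drawn without replacement from a population in $[0,a]$ falls below the population mean by $t$ or more with probability at most $e^{-2mt^2/a^2}$.

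## B Three geometric theorems

**(B1) Mendelson–Vershynin** [8]. A set $T$ is said to $t$-shatter $I$ if there are levels $h_i$ such that, for every $\sigma\in\{\pm1\}^I$, some witness $f\in T$ has $\sigma_i(f_i-h_i)\ge t$ for all $i\in I$. Let $T\subseteq[-1,1]^m$ and $0<t<1$. If every set that $T$ $ct$-shatters has size at most $d$, then $\mathcal N(T,t\sqrt m)\le(2/t)^{Cd}$.

**(B2) Johnson–Lindenstrauss** [3]. For any $M$ points in Euclidean space, some matrix with at most $C\ln(2M)$ rows multiplies each pairwise distance by a factor in $[\frac12,2]$.

**(B3) Borsuk–Ulam** [7]. Every continuous odd map from the unit sphere of $\mathbb R^{\nu+1}$ to $\mathbb R^\nu$ has a zero.
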